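# Conditional lower bounds in the rank for the 2-stage stochastic matroid base problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukunaga, Ravi, Rudenko and Tang gave an $O(\log r+\log k)$-approximation algorithm for the 2-stage stochastic matroid base problem with rank $r$ and $k$ scenarios. We ask what is possible when the ratio may not depend on $k$. Enumeration gives ratio $\max\{1,\varepsilon r\}$ in polynomial time for every fixed $\varepsilon>0$. We show that ratio $o(r)$, and even $o(r)+o(\log k/\log\log k)$, is impossible in polynomial time unless the clique problem has a randomized fixed-parameter algorithm. For matroids given by integer matrices we exclude ratio $o(r^{1/3})$, assuming W[1] ≠ FPT. For binary matroids, ratio $o(r/\log^2 r)$ would improve on the Blum–Kalai–Wasserman algorithm for learning parity with noise.

*Keywords:* Two-stage stochastic matroid base problem; Hardness of approximation; Parameterized set cover

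## 1. Introduction

In the 2-stage stochastic matroid base problem, some elements of a matroid are bought at known prices. One of $k$ listed scenarios then sets new prices, at which the purchase must be completed to a base. The aim is to minimize the expected payment.

Dhamdhere, Ravi and Singh [5] obtained an $O(\log n+\log k)$-approximation for spanning trees on $n$ vertices and proved $\Omega(\log n)$-hardness. Fukunaga, Ravi, Rudenko and Tang [6] extended the guarantee to $O(\log r+\log k)$ for matroids of rank $r$. These bounds match when $k$ and $r$ are polynomially related. They leave open how well one can do when the scenarios are far more numerous than the elements of a base.

Set cover with $r$ sets can be written as an instance on a complete graph with $r+1$ vertices. A result of Nelson [11] therefore gives hardness $2^{(\log r)^{1-o(1)}}$, conditional on a lower bound for SAT. We know of no stronger published bound in terms of $r$. Parameterized set cover is hard to approximate even when the optimum is very small [8, 9], and Guruswami and Ren [7] and Lin and Zheng [10] recently raised the factor to nearly logarithmic. The standard embedding, however, turns these instances into matroids whose rank is the number of sets. The closest structural result is that of [10], which bounds the VC dimensions of the hard instances. Small rank forces small VC dimension, but a bound on the VC dimension does not supply a matroid.

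**Our contribution.** We show that the question whether an arbitrary set system has a cover of size $t$ can be embedded in a matroid of rank $(1+\delta)t$. The reduction is randomized, works for $t$ between a constant and a logarithm of the input size, and takes polynomial time for fixed $\delta>0$ (Theorem 1). It has two consequences.

- Unless the clique problem has a randomized fixed-parameter algorithm, ratio $o(r)$ is unattainable, even in time $f(r)$ times a polynomial. Under the same assumption, ratio $o(r)+o(\log k/\log\log k)$ is unattainable in polynomial time (Theorem 3). So removing $k$ from the bound of [6] raises $\log r$ all the way to order $r$.
- On $m$ elements, enumeration achieves ratio $\max\{1,r/s\}$ in time $m^{s+O(1)}k$ (Theorem 4). Under the randomized orthogonal vectors hypothesis, the exponent $s$ is asymptotically optimal (Theorem 5).

These matroids have efficient independence oracles but need not be representable, so we also treat matroids given by matrices. For integer matrices, a deterministic reduction excludes ratio $o(r^{1/3})$ unless W[1] = FPT (Theorem 6). For binary matrices, a polynomial-time $\alpha(r)$-approximation would learn noisy parities in time $2^{O(\sqrt{r\alpha(r)})}$ (Theorem 7). None of our lower bounds concerns graphic matroids.

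Section 2 fixes the problem and the hypotheses, and Section 3 constructs matroids with prescribed hyperplanes. Section 4 proves the bounds for general matroids, and Section 5 those for linear matroids.

## 2. Problem definition

Let $M=(E,\mathcal I)$ be a matroid of rank $r$ on $m$ elements. It is accessed through an independence oracle unless a matrix is specified. An instance also has nonnegative costs $c_0,\dots,c_k$ on $E$ and probabilities $p_1,\dots,p_k$. Write $c_i^*(M/X)$ for the least $c_i$-cost of a base of the contraction $M/X$. A *solution* is a set $X\in\mathcal I$, and its cost is
$$\Phi(X)=c_0(X)+\sum_{i=1}^k p_i\,c_i^*(M/X).$$
The least cost is denoted by OPT.

A randomized algorithm must meet its ratio with probability at least $2/3$. *FPT time* means $f(r)$ times a polynomial in the input size, with $f$ computable. In the lower bounds, $o(g)$ has its usual effective meaning: at most $g/\omega$ for large arguments, where $\omega$ is computable, nondecreasing and unbounded. Logarithms have base 2.

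The hypothesis W[1] ≠ FPT states that no deterministic algorithm detects a $\kappa$-clique in an $N$-vertex graph in time $f(\kappa)N^{O(1)}$, with $f$ computable. We also use the following hypotheses. The second is stated as in [10].

**(H1)** No bounded-error randomized algorithm detects a $\kappa$-clique in such time.

**(H2)** For every integer $\sigma\ge2$ and every $\varepsilon>0$, there is a constant $c$ such that no bounded-error randomized algorithm solves the following problem in time $O(N^{\sigma-\varepsilon})$. Given $\sigma$ groups of $N$ vectors in $\{0,1\}^d$, with $d\le c\log N$, decide whether one can pick a vector from each group so that the coordinatewise product is zero.

## 3. Properties of matroids

In our instances, each scenario makes one hyperplane free of charge and everything else expensive. The first stage must then choose a set that lies in none of these hyperplanes. We first record this translation, and then give a condition under which prescribed sets are hyperplanes of a matroid of small rank.

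**Notation.** For subsets $H_1,\dots,H_k$ of $E$ and $J\subseteq[k]$, let $H_J=\bigcap_{j\in J}H_j$, with $H_\varnothing=E$. A set *escapes* if it is contained in no $H_i$.

**Lemma 1.** *Let $H_1,\dots,H_k$ be hyperplanes of $M$, let $V\subseteq E$, and let $t$ be a positive integer. Put $p_i=1/k$. Let $c_0$ be $1$ on $V$ and $t+1$ elsewhere, and let $c_i$ be $0$ on $H_i$ and $k(t+1)$ elsewhere. Then:*

1. *If $S\subseteq V$ escapes, then $\mathrm{OPT}\le|S|$.*
2. *Every solution of cost at most $t$ is an escaping subset of $V$ of size at most $t$.*

**Proof.** Let $X$ be independent. If $X\not\subseteq H_i$, then $X\cup H_i$ spans $M$, so $c_i^*(M/X)=0$. Otherwise, a cheapest completion uses exactly one element outside $H_i$. Hence
$$\Phi(X)=c_0(X)+(t+1)\,|\{i:X\subseteq H_i\}|.$$
This gives (2). For (1), a maximal independent subset of $S$ still escapes, because each $H_i$ is closed. □

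Now let $a\ge1$, $b\ge2$ and $k\ge2$ be integers, and put $r=a+2b$. Suppose that $H_1,\dots,H_k\subseteq E$ satisfy

- **(A)** $|H_J|<a$ whenever $|J|\ge b$;
- **(B)** $|H_i\setminus H_j|\ge r$ whenever $i\ne j$.

Define
$$\mathcal I=\{I\subseteq E:\ |I\cap H_J|\le r-|J|\ \text{ for all }J\subseteq[k]\text{ with }|J|<b\}.\tag{1}$$
For $b=2$ this is the classical description of a paving matroid. Imposing constraints only for small $J$ and uncrossing them is a device of Balcan and Harvey [2], who apply it to unions of sets from an expander. Here we apply it to intersections.

Call $J$ *tight* for $I\in\mathcal I$ if $|J|<b$ and $|I\cap H_J|=r-|J|$.

**Lemma 2.** *If $I\in\mathcal I$ has a tight set, then it has a unique minimal one, $J(I)$. For $e\notin I$, we have $I\cup\{e\}\notin\mathcal I$ if and only if $J(I)$ exists and $e\in H_{J(I)}$.*

**Proof.** If $b\le|J|\le2b$, then (A) gives $|I\cap H_J|<a\le r-|J|$. Thus the inequality in (1) holds for all $J$ with $|J|\le2b$.

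Let $J$ and $J'$ be tight. Since $H_{J\cup J'}=H_J\cap H_{J'}$ and $H_{J\cap J'}\supseteq H_J\cup H_{J'}$,
$$
\begin{aligned}
|I\cap H_{J\cap J'}|+|I\cap H_{J\cup J'}|&\ge|I\cap H_J|+|I\cap H_{J'}|\\
&=(r-|J\cap J'|)+(r-|J\cup J'|).
\end{aligned}
$$
As $|J\cup J'|\le2b$, each term on the left is at most the corresponding term on the right. So $J\cap J'$ is tight, which proves the first claim.

Adding $e$ violates (1) exactly when $e\in H_J$ for some tight $J$. Every such $H_J$ is contained in $H_{J(I)}$, which proves the second claim. □

**Lemma 3.** *Under (A) and (B), the pair $(E,\mathcal I)$ is a matroid of rank $r$ in which every $H_i$ is a hyperplane. Independence can be tested in time $O(2^r km)$.*

**Proof.** The family $\mathcal I$ contains $\varnothing$ and is closed under taking subsets. Let $I,I'\in\mathcal I$ with $|I|<|I'|$, and suppose that no element of $I'\setminus I$ can be added to $I$. By Lemma 2, $I'\setminus I\subseteq H_J$ for $J=J(I)$. Therefore
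$$|I'\cap H_J|\ge|I'|-|I\setminus H_J|>|I\cap H_J|=r-|J|,$$
a contradiction. So $(E,\mathcal I)$ is a matroid. The constraint for $J=\varnothing$ bounds its rank by $r$.

Let $I$ be a maximal independent subset of $H_i$. The constraint for $\{i\}$ gives $|I|\le r-1$. By (B), $H_i\setminus I$ is nonempty, so $J(I)$ exists and $H_i\setminus I\subseteq H_{J(I)}$. If $J(I)$ contained some $j\ne i$, then $H_i\setminus H_j\subseteq I$, contrary to (B). Moreover, $J(I)\neq\varnothing$ because $|I|<r$. Hence $J(I)=\{i\}$.

It follows that $|I|=r-1$ and that every element outside $H_i$ can be added to $I$. Such an element exists by (B). Thus the rank is $r$ and $H_i$ is a hyperplane.

Finally, let $\nu(Y)$ count the indices $i$ with $Y\subseteq H_i$. Condition (1) is equivalent to
$$|Y|+\min\{\nu(Y),b-1\}\le r\quad\text{for all }Y\subseteq I.$$
We reject $I$ if $|I|>r$, and otherwise check its at most $2^r$ subsets. □

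## 4. Lower bounds for general matroids

### 4.1. Overview

Consider a set cover instance whose family of sets is $E$. For a point $u$, let $G_u\subseteq E$ consist of the sets that miss $u$. A subfamily is a cover exactly when it lies in no $G_u$. We would like the $G_u$ to be hyperplanes, but their intersections are arbitrary and may force a large rank.

We therefore replace each $G_u$ by polynomially many random subsets of itself. There will be enough of them to contain every $t$-subset of $G_u$, so the covers of size at most $t$ do not change. Yet they will be so sparse that any $\delta t$ of them share fewer than $(1+\delta)t$ elements. Lemma 3 then provides a matroid of rank $(1+3\delta)t$.

### 4.2. Preprocessing

Fix an integer $q\ge1$, which plays the role of $1/\delta$. The input is a set cover instance with at most $n$ sets and between $1$ and $n$ points, together with an integer $b$ such that $2q+8\le b\le\log n$. Put
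$$t=qb,\qquad a=(q+1)b,\qquad r=(q+3)b.$$

> **Algorithm 1** (Thinning).
> 1. Add empty sets until the family $E$ has $2n$ members.
> 2. Let $\ell=\lceil (q+4)(\log n)/b\rceil$, $\rho=2^{-\ell}$ and $P=2^{\ell b}$.
> 3. For each point $u$, draw $nP^q$ independent subsets of $G_u$. Each keeps every member of $G_u$ independently with probability $\rho$.
> 4. Output all the drawn subsets as $H_1,\dots,H_k$.

The bounds on $b$ give
$$n^{q+4}\le P\le n^{q+5},\qquad \frac1{2\sqrt n}\le\rho\le\frac12,\qquad n\le k\le n^2P^q\le n^{(q+3)^2}.\tag{2}$$

**Lemma 4.** *With probability $1-o(1)$ as $n\to\infty$, uniformly in the input, the output satisfies (A), (B) and*

- **(C)** *every escaping set of size at most $t$ is a cover.*

**Proof.** For (A), fix $Y\subseteq E$ of size $a$ and $J\subseteq[k]$ of size $b$. The probability that $Y\subseteq H_J$ is at most $\rho^{ab}=P^{-a}$. By (2) and a union bound, (A) fails with probability at most
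$$(2n)^ak^bP^{-a}=\left(\frac{(2n)^{q+1}k}{P^{q+1}}\right)^{b}\le\left(\frac{2^{q+1}n^{q+3}}{P}\right)^{b}\le\left(\frac{2^{q+1}}{n}\right)^{b}=o(1).$$

For (B), note that at least $n$ members of $E$ are empty sets, and these belong to every $G_u$. For $i\ne j$, the number of them in $H_i\setminus H_j$ is binomial with mean at least $n\rho(1-\rho)\ge\sqrt n/4$. By the Chernoff bound, it is below $\sqrt n/8$ with probability at most $e^{-\sqrt n/32}$. For large $n$ we have $r\le(q+3)\log n\le\sqrt n/8$. So (B) fails with probability at most $k^2e^{-\sqrt n/32}=o(1)$.

For (C), fix a non-cover $X$ of size at most $t$, and a point $u$ with $X\subseteq G_u$. Each subset drawn for $u$ contains $X$ with probability at least $\rho^t=P^{-q}$. Hence $X$ escapes with probability at most $e^{-n}$. There are at most $(2n+1)^t$ choices of $X$, and $t\le q\log n$. □

### 4.3. Main part

**Theorem 1.** *Fix an integer $q\ge1$. There is a randomized polynomial-time algorithm that takes a set cover instance with at most $n$ sets and between $1$ and $n$ points, and an integer $b$ with $2q+8\le b\le\log n$. With probability $1-o(1)$, it outputs an instance of the 2-stage problem with the following properties.*

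1. *The rank is $(q+3)b$, there are $2n$ elements, and $n\le k\le n^{(q+3)^2}$.*
2. *Independence can be tested in time $O(2^rkn)$, which is polynomial in $n$.*
3. *If there is a cover of size $s$, then $\mathrm{OPT}\le s$.*
4. *Every solution of cost at most $qb$ is a cover of size at most $qb$.*

**Proof.** Run Algorithm 1 and assume the conclusion of Lemma 4. Lemma 3 gives a matroid with properties (1) and (2). Assign costs as in Lemma 1, with $V=E$ and $t=qb$. Every cover escapes, since each $H_i$ is contained in some $G_u$. This gives (3). Property (4) follows from Lemma 1 and (C). □

The rank is close to the least possible for such a construction. With unit first-stage costs, every base is a solution of cost $r$, while Theorem 1 preserves the optimum up to $\frac{q}{q+3}r$.

We use the theorem through the following *test*. Construct the instance, run a given approximation algorithm within its time bound, and accept if it returns a cover of size at most $t=qb$. The test never accepts when no such cover exists. If a cover of size $s$ exists and the ratio is at most $t/s$, it accepts with probability at least $1/2$ for large $n$. Repetition raises this probability.

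The hard set cover instances come from the following result.

**Theorem 2** (Guruswami and Ren [7, Section 3]). *Given an $N$-vertex graph and integers $\kappa\ge2$ and $h\ge s=\binom\kappa2$, one can construct a set cover instance in time $N^{O(1)}2^{O(h\log h)}$ with the following property. It has a cover of size at most $s$ if the graph has a $\kappa$-clique, and no cover of size at most $h$ otherwise.*

**Theorem 3.** *Assume (H1). For the 2-stage stochastic matroid base problem,*

1. *no algorithm running in FPT time has ratio $o(r)$;*
2. *no polynomial-time algorithm has ratio $o(r)+o(\log k/\log\log k)$.*

**Proof.** Take a clique instance with $N$ vertices and parameter $\kappa$. Put $s=\binom\kappa2$ and $q=1$, so that $t=b$ and $r=4b$.

For (1), compute from $\kappa$ an integer $b\ge\max\{s,10\}$ such that the ratio at rank $4b$ is at most $b/s$. Apply Theorem 2 with $h=b$. Let $n$ be an upper bound on the size of the resulting instance that is at least $2^b$ and large enough for the test. The test then decides the clique instance in time $f'(\kappa)N^{O(1)}$ for a computable $f'$, contrary to (H1).

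For (2), apply Theorem 2 with $h=b=\lfloor\log N/\log\log N\rfloor$. This takes polynomial time, so we may take $n=N^c$ for a constant $c\ge1$. Then $N\le k\le N^{16c}$, and hence $\log k/\log\log k=O(b)$. The ratio is therefore $o(b)$.

Once $N$ exceeds a computable function of $\kappa$, we have $b\ge\max\{s,10\}$ and the ratio is at most $b/s$. Adding isolated vertices ensures this. The test again contradicts (H1). □

An assumption stronger than P ≠ NP appears unavoidable. Run the algorithm of [6] when $\log k\le r^\varepsilon$, and exhaustive search otherwise. This gives ratio $O(r^\varepsilon)$ in quasi-polynomial time. So NP-hardness of ratio $o(r)$ would place NP in quasi-polynomial time.

### 4.4. The trade-off between time and ratio

A standard partial enumeration matches Theorem 3(1).

**Theorem 4.** *For every integer $s\ge1$, ratio $\max\{1,r/s\}$ is achievable with $m^{s+O(1)}k$ arithmetic operations and oracle calls.*

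**Proof.** Consider every independent set $Y$ with $|Y|\le s$. When $|Y|=s$, let $\tau=\min_{e\in Y}c_0(e)$, and also consider an extension $\bar Y$ of $Y$ to a maximal independent subset of $Y\cup\{e:c_0(e)\le\tau\}$. Evaluate each candidate by the greedy algorithm in each scenario, and return the best.

An optimal solution $X^*$ of size at most $s$ is itself a candidate. Otherwise, let $Y$ consist of the $s$ elements of $X^*$ with the largest $c_0$-costs. Then $\bar Y$ spans $X^*$, so it needs no more second-stage cost than $X^*$. Furthermore,
$$c_0(\bar Y)\le c_0(Y)+(r-s)\tau\le\frac rs\,c_0(Y)\le\frac rs\,c_0(X^*).\qquad\square$$

To show that the exponent is optimal, we need the gap amplification of Lin [9]. We include a short proof.

**Lemma 5** (after [9]). *Fix integers $1\le\sigma\le t$. A set cover instance with $n$ sets and $O(\log n)$ points can be transformed, in time $n(\log n)^{O(1)}$, into one with $n$ sets and $(\log n)^{O(1)}$ points. The new instance has a cover of size at most $\sigma$ if the old one does, and no cover of size at most $t$ otherwise.*

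**Proof.** By [1], one can construct in time $O(n\log n)$ a family of $O(\log n)$ maps from the sets to $[t]$, such that every subfamily of size at most $t$ is mapped injectively by one of them. A new point is a pair $(\phi,z)$, where $\phi$ is one of these maps and $z$ assigns an old point $z(A)$ to each $\sigma$-subset $A$ of $[t]$. A set $S$ covers $(\phi,z)$ if $z(A)\in S$ for some $A$ containing $\phi(S)$.

Let $X$ be an old cover of size at most $\sigma$. Given $(\phi,z)$, choose $A\supseteq\phi(X)$. Some member of $X$ contains $z(A)$, and so covers $(\phi,z)$.

If there is no such old cover, take any $X$ with $|X|\le t$ and a map $\phi$ that is injective on $X$. Let $z(A)$ be a point missed by all of the at most $\sigma$ members of $X$ that are mapped into $A$. Then $X$ misses $(\phi,z)$. □

**Theorem 5.** *Assume (H2). For all $\varepsilon\in(0,1)$ and $C\ge0$, and every sufficiently large integer $s$, no algorithm has ratio $\max\{1,r/s\}$ and running time $f(r)\,m^{(1-\varepsilon)s}k^C$, for any function $f$.*

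**Proof.** Choose $q$ with $q/(q+3)\ge1-\varepsilon/2$. For $s\ge2q+8$, put
$$b=s,\qquad t=qs,\qquad \sigma=\lfloor qs/(q+3)\rfloor.$$

Take an instance of the problem in (H2), with any constant $c$. Form a set cover instance with one point for each coordinate and one for each group. Each vector covers its zero coordinates and its own group. There are $n=\sigma N$ sets, and $\sigma$ of them form a cover exactly when the answer is yes.

Apply Lemma 5 and then the test. For large $N$, the number of points is at most $n$, and $b\le\log n$. The rank is $(q+3)s$, so the ratio is $q+3\le t/\sigma$. Hence the test decides the instance.

The rank is a constant, so each oracle call takes time $O(kn)$. The total time is $O(n^{(1-\varepsilon)s+C'})$, where $C'=(C+1)(q+3)^2+2$ depends on neither $s$ nor $c$. Since $\sigma\ge(1-\varepsilon/2)s-1$, the exponent is at most $\sigma-1$ for large $s$. This contradicts (H2). □

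## 5. Lower bounds for linear matroids

Let $V$ be a list of vectors in $\mathbb F^r$, and let $w_1,\dots,w_k$ be nonzero linear functionals. Form a matroid on $V$, the unit vectors, and a basis of each $\ker w_i$. It has rank $r$, and the elements annihilated by $w_i$ form a hyperplane. So Lemma 1 applies, and a subset of $V$ escapes exactly when no $w_i$ vanishes on all of it.

### 5.1. Integer matrices

The reduction in [7] hashes the vertices of a graph and tests the hashed edges against small clique-free graphs. We make these tests linear by hashing with polynomials.

**Theorem 6.** *Unless W[1] = FPT, no deterministic algorithm running in FPT time has ratio $o(r^{1/3})$ on matroids represented over $\mathbb Q$ by integer matrices.*

**Proof.** Take a clique instance with $N$ vertices and parameter $\kappa\ge 2$, and put $s=\binom\kappa2$. Compute $h\ge\max\{s,2\}$ such that the ratio at rank $h^3$ is at most $h/s$. Let
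$$Q=\lceil N^{1/h}\rceil,\qquad\Lambda=\{1,\dots,2h^3\},\qquad B=Q(2h^3)^h.$$
Give the vertices distinct polynomials $\varphi_u$ of degree less than $h$, with coefficients in $\{0,\dots,Q-1\}$. Then $0\le\varphi_u(\lambda)<B$ for all $\lambda\in\Lambda$.

Orient the edges arbitrarily. For $e=(u,v)$, put $g_e=\varphi_u+B\varphi_v$. Let $\psi(e)$ list the coefficients of $g_e^0,g_e^1,\dots,g_e^h$, using $j(h-1)+1$ entries for $g_e^j$. This takes at most $h^3$ entries, and we pad with zeros to exactly $h^3$. The list $V$ consists of the vectors $\psi(e)$.

A *template* is a set $T$ of at most $h$ ordered pairs of distinct integers from $\{0,\dots,B-1\}$ whose underlying graph has no $\kappa$-clique. For fixed $\lambda$, each $g_e(\lambda)^j$ is a linear function of $\psi(e)$. Expanding the product below therefore gives, for each $\lambda\in\Lambda$ and each template $T$, an integer functional $w_{\lambda,T}$ with
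$$w_{\lambda,T}(\psi(e))=\prod_{(y,z)\in T}\bigl(g_e(\lambda)-y-Bz\bigr).$$
It is nonzero, since it has coefficient $1$ on the constant term of $g_e^{|T|}$. It vanishes at $\psi(e)$ exactly when $(\varphi_u(\lambda),\varphi_v(\lambda))\in T$.

There are at most $2h^3(B^2+1)^h$ functionals, and $Q^h\le2^hN$. So the instance of Lemma 1 with $t=h$ can be built in time $f'(\kappa)N^{O(1)}$ for a computable $f'$.

Suppose that the graph has a $\kappa$-clique. If some $w_{\lambda,T}$ vanished on all its edges, the values $\varphi_u(\lambda)$ at its vertices would be distinct and would form a $\kappa$-clique in $T$. Hence these $s$ edges escape, and the algorithm returns a solution of cost at most $h$.

Suppose that there is no $\kappa$-clique, and let $X$ be any set of at most $h$ edges. At most $\binom{2h}2(h-1)<|\Lambda|$ values of $\lambda$ make the polynomials of two endpoints of $X$ agree. For any other $\lambda\in\Lambda$, the image of $X$ is a template $T$, and $w_{\lambda,T}$ vanishes on $X$. By Lemma 1, $\mathrm{OPT}>h$. So the algorithm decides the clique instance. □

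### 5.2. Binary matrices

In *learning parity with noise* (LPN), an unknown $x\in\mathbb F_2^r$ must be recovered from independent samples $(v,\langle v,x\rangle+\xi)$. Here $v$ is uniform, and $\xi$ is an independent bit that equals $1$ with a fixed probability $\eta<1/2$.

Blum, Kalai and Wasserman [4] solve LPN in time $2^{O(r/\log r)}$ by writing unit vectors as short sums of samples. This time is often assumed to be optimal; see, for example, [3]. We show that an approximation algorithm for binary matroids finds such sums.

**Theorem 7.** *Let $\alpha(r)\in\{1,\dots,r\}$ be computable in time polynomial in $r$. Suppose that a polynomial-time algorithm has ratio $\alpha(r)$ on matroids given by binary matrices. Then, for every fixed $\eta<1/2$, LPN can be solved with probability at least $2/3$ in time $2^{O(\sqrt{r\alpha(r)})}$. In particular, ratio $o(r/\log^2r)$ would give time $2^{o(r/\log r)}$.*

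**Proof.** Write $\alpha=\alpha(r)$, and put
$$s=\lceil\sqrt{r/\alpha}\,\rceil,\qquad t=s\alpha,\qquad L=2^{\lceil(r+4)/s\rceil},\qquad k=2^t(rt+4).$$
Then $t\le2\sqrt{r\alpha}$ and $\log L\le\sqrt{r\alpha}+5$.

Fix a unit vector $y$. Draw $s$ groups of $L$ samples, and let $V$ be the list of their vectors. Choose $w_1,\dots,w_k$ independently and uniformly among the functionals with $w(y)=1$. Run the algorithm on the instance of Lemma 1, which has size $2^{O(\sqrt{r\alpha})}$.

The $L^s\ge2^{r+4}$ sums that use one vector from each group are uniform and pairwise independent. By Chebyshev's inequality, one of them equals $y$ with probability at least $15/16$. Its $s$ summands escape, because $w_i(y)=1$ for every $i$. In that case $\mathrm{OPT}\le s$.

Now let $D$ be a subspace of dimension at most $t$ with $y\notin D$. Each $w_i$ vanishes on $D$ with probability at least $2^{-t}$, and there are at most $2^{rt}$ such subspaces. So, except with probability $2^{rt}e^{-rt-4}<1/16$, every escaping set of size at most $t$ has $y$ in its span.

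Thus, with probability greater than $1/2$, the algorithm returns at most $t$ sample vectors whose span contains $y$. Gaussian elimination detects this event and finds a subset of them with sum $y$. The labels have not been used so far. The sum of the corresponding labels therefore equals $\langle y,x\rangle$ with probability at least $\frac12+\frac12(1-2\eta)^t$.

Repeat the procedure $O((1-2\eta)^{-2t}\log(2r))$ times with fresh samples, and take the majority over the successful runs. This gives $\langle y,x\rangle$ with error probability at most $1/(3r)$. Doing so for all $r$ unit vectors recovers $x$ within the stated time. □

## References

[1] N. Alon, R. Yuster, U. Zwick, Color-coding, J. ACM 42 (4) (1995) 844–856.

[2] M.-F. Balcan, N.J.A. Harvey, Submodular functions: learnability, structure, and optimization, SIAM J. Comput. 47 (3) (2018) 703–754.

[3] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan, Near-optimal time-sparsity trade-offs for solving noisy linear equations, arXiv:2411.12512, 2024.

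[4] A. Blum, A. Kalai, H. Wasserman, Noise-tolerant learning, the parity problem, and the statistical query model, J. ACM 50 (4) (2003) 506–519.

[5] K. Dhamdhere, R. Ravi, M. Singh, On two-stage stochastic minimum spanning trees, in: Proc. IPCO, Springer, 2005, pp. 321–334.

[6] T. Fukunaga, R. Ravi, O. Rudenko, Z. Tang, Approximation algorithm for the 2-stage stochastic matroid base problem, Oper. Res. Lett. 50 (2022) 129–132.

[7] V. Guruswami, X. Ren, Almost optimal FPT inapproximability for k-SetCover, arXiv:2609.19685, 2026.

[8] Karthik C. S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, J. ACM 66 (5) (2019), Article 33.

[9] B. Lin, A simple gap-producing reduction for the parameterized set cover problem, in: Proc. ICALP, LIPIcs 132, 2019, pp. 81:1–81:15.

[10] B. Lin, X. Zheng, Near-logarithmic inapproximability of parameterized set cover, arXiv:2609.19623, 2026.

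[11] J. Nelson, A note on set cover inapproximability independent of universe size, ECCC Report TR07-105, 2007.
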